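# Multichannel Frequency Estimation via Convex Optimization: Order $K$ Samples at Any Aperture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study atomic norm minimization for estimating $K$ frequencies shared by $L$ channels from $M$ of $N$ equispaced samples, chosen at random. Yang, Tang, Eldar and Xie proved that order $K(\log K)(1+\frac1L\log N)+\log^2N$ samples per channel suffice for separated frequencies with random phases. We show that, outside an explicit set of additively resonant frequency configurations, order $K(1+\frac1L\log N)$ samples suffice. Once $L$ exceeds a constant multiple of $K$, order $K$ samples suffice, however large $N$ is. The last bound is optimal, and we prove a matching lower bound for few channels in an explicit range. We also show that no bound independent of $N$ holds for all separated frequencies.

## I. Introduction

Recovering the frequencies of a few sinusoids from samples of their sum is a basic task in array processing, radar and modal analysis. When the same frequencies are seen in $L$ channels, the full data form the $N\times L$ matrix
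$$Y^o=\sum_{k=1}^K a(f_k)s_k,\qquad a(f)=[e(jf)]_{j=0}^{N-1},\qquad e(t)=e^{i2\pi t}.\tag{1}$$
The support $\mathcal T=\{f_k\}$ lies in $\mathbb T=\mathbb R/\mathbb Z$, and the $s_k\in\mathbb C^{1\times L}$ are nonzero. Only the rows in a set $\Omega$ of size $M$ are observed. For a sparse linear array, $M$ counts sensors, $L$ counts snapshots, and $N$ is the aperture.

Yang, Tang, Eldar and Xie [1] analyzed atomic norm minimization under three assumptions.

- **(H1)** $\Omega$ is uniformly distributed among sets of size $M$.
- **(H2)** The phases $\phi_k=s_k/\|s_k\|$ are uniform on the complex unit sphere, and independent of each other and of $\Omega$.
- **(H3)** The frequencies are separated by more than $1/n$, where $n=\lfloor (N-1)/4\rfloor$.

They proved exact recovery with probability at least $1-\delta$ when
$$M\ge C\max\Big\{\log^2\frac N\delta,\ K\Big(\log\frac K\delta\Big)\Big(1+\frac1L\log\frac N\delta\Big)\Big\}.\tag{2}$$
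Even as $L\to\infty$, this asks for order $K\log K+\log^2N$ samples. We show that both logarithmic losses disappear for typical supports.

Let $|t|_{\mathbb T}$ be the distance from $t$ to the integers. Call $\mathcal T$ *nonresonant* if:

- **(N1)** no closed arc of length $1/N$ contains more than ten of the sums $f_k+f_l$, $k\le l$, counted with multiplicity;
- **(N2)** $|\sum_k\nu_kf_k|_{\mathbb T}\ge N^{-1/2}$ for every nonzero $\nu\in\mathbb Z^K$ with $(2\|\nu\|_\infty+1)^K\le N^{1/4}$.

**Theorem 1.** *Assume (H1)–(H3), let $0<\delta\le\frac12$, and put $\kappa=K+\log(1/\delta)$. There is a numerical constant $C$ such that the convex program (3) below recovers $Y^o$ and $\mathcal T$ exactly, with probability at least $1-\delta$, in each of the following cases.*

*(a) $\mathcal T$ is nonresonant, $L\ge C\kappa$, and*
$$M\ge C\kappa .$$

*(b) $\mathcal T$ is nonresonant and*
$$M\ge C\kappa\Big(1+\frac1L\log\frac N\delta\Big).$$

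*(c) $\mathcal T$ is any support satisfying (H3), and*
$$M\ge C\Big[K\log\frac K\delta+\Big(1+\frac\kappa L\Big)\log\frac N\delta\Big].$$

Parts (a) and (b) are the main results. Part (c) is a by-product of the proof, and it implies (2) under the same assumptions.

Nonresonance is typical. Suppose that the $f_k$ are independent and uniform. Then (H3) fails with probability $O(K^2/N)$. Under (H3), eleven sums in one arc of length $1/N$ must come from disjoint index pairs, which has probability at most $K^{22}(2/N)^{10}$. Condition (N2) fails with probability at most $2N^{-1/4}$. Hence the fraction of supports covered by (a) and (b) tends to one as $N/K^{2.2}\to\infty$.

The next theorem limits further improvement.

**Theorem 2.** *Assume (H1) and (H2), and let $\mathcal T$ be any set of $K$ frequencies. There is a numerical constant $c>0$ such that the following hold for program (3).*

*(a) If $M<K$, exact recovery fails almost surely.*

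*(b) If $L\le cK$ and $M\le\min\{c\frac KL\log N,\ e^{cK},\ N^{1/16}\}$, it fails with probability at least $0.9$.*

*(c) If $\mathcal T\supset\{0,\frac12\}$ and $M,L$ are fixed, it fails with probability tending to one as $N\to\infty$.*

For separated nonresonant supports and fixed $\delta$, the sample complexity of the program is therefore of exact order
$$K+\frac KL\log N\quad\text{if }L\le cK,\qquad\qquad K\quad\text{if }L\ge CK.$$
The first statement holds in the range $K\log N\le\min\{e^{cK},N^{1/16}\}$, and the second needs no such restriction. When $\log N\gg K$ in that range, a constant-factor increase in $L$ reduces the complexity from order $\log N$ to order $K$.

Some arithmetic assumption is unavoidable. Theorem 2(c) shows this for the dependence on $N$. For the factor $\log K$, it follows from the classical example $f_k=k/K$ [16], in which $\Omega$ must meet every residue class modulo $K$.

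**Corollary 1.** *If $\mathcal T$ lies on a given finite grid, Theorem 1 also holds for $\ell_{2,1}$ minimization over that grid.*

Section II discusses earlier work, and Section III defines the program. Sections IV and V prove the two theorems, and Section VI concludes. Technical lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the product $\circ$, and the conjugate $\bar A$ are entrywise. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. A vector or matrix is *unimodular* if all its entries have modulus one. The $K\times L$ matrix $\Phi$ has rows $\phi_k$. The positive constants $C,c$ may change from line to line.

## II. Prior Art

Candès and Fernandez-Granda [2], [3] constructed dual certificates for separated frequencies with full data. Tang *et al.* [4] treated random samples in one channel. The multichannel program is due to Yang and Xie [5] and Li and Chi [6], and [7] considers further sampling schemes. The closest result to ours is (2), which is the best published bound we know for this model that improves with $L$. For one channel, Poon, Keriven and Peyré [8] removed the random sign assumption by a golfing scheme. All of these sampling bounds grow with $N$.

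For finite dictionaries, Eldar and Rauhut [9] gave an average-case analysis of $\ell_{2,1}$ minimization. For Gaussian designs, Obozinski, Wainwright and Jordan [10] found a group Lasso threshold governed by $\|\Phi\|^2$ times the logarithm of the dictionary size. The last term of Theorem 1(c) is its analogue.

Subspace methods can identify a full-rank jointly sparse signal from $K+1$ measurements in general position [11], [12]. Identifiability from order $K$ samples is thus known. Theorem 1(a) shows that the standard convex program attains this order.

Our proof exploits the fact that every atom is unimodular. Algebraic factorization methods use similar structure [13], [14], with a number of rows quadratic in the rank. Certifying a quadratic maximum over unimodular vectors by a diagonal multiplier is familiar from synchronization [15]. We use a different multiplier for each source, and show that all of them can be chosen with only order $K$ rows.

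We also borrow the small-ball method [17], the method of mixtures [18], decoupling of random submatrices [19], Maurey's empirical method [27], and Riesz products.

## III. Multichannel Atomic Norm Minimization

The atomic norm $\|Y\|_{\mathcal A}$ is the infimum of $\sum_r\|s'_r\|$ over finite decompositions $Y=\sum_ra(f'_r)s'_r$. The program is
$$\min_Y\|Y\|_{\mathcal A}\quad\text{subject to}\quad Y_\Omega=Y^o_\Omega.\tag{3}$$
It has an exact semidefinite formulation [5], [6]. Restricting the frequencies to a grid gives $\ell_{2,1}$ minimization.

*Exact recovery* means that $Y^o$ is the unique minimizer and that (1) is the unique decomposition attaining its atomic norm. For the lower bounds we use the seminorm
$$\|Y\|_\Omega=\min\{\|Y'\|_{\mathcal A}:Y'_\Omega=Y_\Omega\},$$
which is defined for any number of columns.

## IV. Proof of Theorem 1

We use two certificates. The first is the usual interpolating polynomial, with a sharper analysis. The second is bounded on the whole torus of unimodular vectors, so it needs no union bound over frequencies.

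### A. Revisiting Previous Analysis

**Proposition 1** ([5]; see [1, Proposition 1]). *Exact recovery holds if the vectors $a_\Omega(f_k)$ are linearly independent and some matrix $V$, supported on the rows in $\Omega$, satisfies*
$$a(f_k)^HV=\phi_k\ \text{ for all }k,\qquad \|a(f)^HV\|<1\ \text{ for }f\notin\mathcal T.$$

These conditions persist when $\Omega$ is enlarged. The values of $m\le M$ independent uniform draws can be completed at random to a uniform set of size $M$. It therefore suffices to use independent uniform indices $j_1,\dots,j_m$.

We also shift the row indices to $\{-2n,\dots,N-1-2n\}$. This multiplies each phase by a fixed unimodular scalar and preserves (H2). Since $N\ge M\ge C$, we may assume $n\ge64$. Inside an expectation, $j$ denotes a uniform row index.

The squared Fejér kernel can be written as
$$\mathcal K(f)=\Big[\frac{\sin\pi(n+1)f}{(n+1)\sin\pi f}\Big]^4=\mathbb E\,g(j)e(jf).$$
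Here $g(j)=0$ for $|j|>2n$, and $0\le g\le N\int\mathcal K\le N/(n+1)\le4$. Put $c_0=|\mathcal K''(0)|^{1/2}$, which is of order $n$, and define
$$b(j)=\begin{bmatrix}(e(-jf_k))_k\\ \frac{-i2\pi j}{c_0}(e(-jf_k))_k\end{bmatrix},\qquad \Psi=\begin{bmatrix}\Phi\\0\end{bmatrix},$$
$$D=\mathbb E\,g(j)b(j)b(j)^H,\qquad v(f)=\mathbb E\,g(j)e(jf)b(j).$$
Then $Q(f)=v(f)^HD^{-1}\Psi$ is the combination of translates of $\mathcal K$ and $\mathcal K'$ with $Q(f_k)=\phi_k$ and $Q'(f_k)=0$.

**Lemma 1** ([2, Section 2], [3, Lemma 2.4]). *Under (H3), the Hermitian matrix $I-D$ has absolute row sums at most $0.37$, and*
$$\|Q(f)\|\le1-c\min\{1,\ n^2\operatorname{dist}(f,\mathcal T)^2\}.\tag{4}$$

The cited form of (4) concerns $L=1$ and arbitrary unimodular signs. Write $Q=\sum_k\ell_k\phi_k$ with scalar functions $\ell_k$. Maximizing over the signs bounds $\sum_k|\ell_k(f)|$, which gives (4) for every $L$.

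### B. Useful Lemmas

**Lemma 2.** *Under (H2), the following hold.*

1. *For fixed $w\in\mathbb C^K$ and $t\ge0$, we have $\|w^H\Phi\|^2\le2(1+t/L)\|w\|^2$ with probability at least $1-e^{-t}$.*
2. *With probability at least $1-\delta$, we have $\|\Phi\|^2\le C(1+\kappa/L)$.*
3. *If $0<\epsilon<1$ and $L\ge C\kappa/\epsilon^2$, then $\|\Phi\Phi^H-I\|\le\epsilon$ with probability at least $1-\delta$.*

Item 1 is the inequality of [9], in the form given by [1, Lemmas 4 and 5]. Item 2 follows by applying it on a $\frac12$-net of size $25^K$. Item 3 follows from the two-sided singular value bound for Gaussian matrices [20, Section 4.6], after normalizing the rows.

**Lemma 3** ([21], [20, Section 8.3]). *Consider the sets $\{w:P(x,w)\ge0\}$, $x\in\mathbb R^d$, where each $P(\cdot,w)$ is a real polynomial of degree at most four. For $m$ i.i.d. samples, with probability at least $1-e^{-t}$, the empirical frequency of every such set is within $C\sqrt{(d+t)/m}$ of its probability.*

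This is the uniform law of large numbers for a class of VC dimension $O(d)$, combined with the bounded differences inequality.

**Lemma 4.** *Let $z_1,\dots,z_m\in\mathbb C^d$ be i.i.d. and centered, with $\mathbb Ez_1z_1^H\preceq I$ and $\|z_1\|^2\le d$. Put $S=\sum_qz_q$ and $\Sigma=\sum_qz_qz_q^H$. With probability at least $1-e^{-t}$,*
$$S^H(\Sigma+2mI)^{-1}S\le4(d\log3+t).$$

*Proof.* See Appendix A. ∎

### C. Analysis of $\hat Q(f)-Q(f)$

Let $\hat D$ and $\hat v(f)$ be the averages over $j_1,\dots,j_m$ that correspond to $D$ and $v(f)$. If $\hat D$ is invertible, the sampled vectors $a(f_k)$ are linearly independent. In that case the polynomial
$$\hat Q(f)=\hat v(f)^H\hat D^{-1}\Psi$$
uses only sampled rows and satisfies $\hat Q(f_k)=\phi_k$ and $\hat Q'(f_k)=0$.

**Proposition 2.** *Suppose that*
$$m\ge C\Big[K+\Big(1+\frac\kappa L\Big)\log\frac N\delta\Big],\tag{5}$$
*and that either (N1) holds or $m\ge CK\log(K/\delta)$. Then the conditions of Proposition 1 hold with probability at least $1-4\delta$.*

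*Proof.* We first show that $\hat D\succeq cI$ with probability at least $1-\delta$. If $m\ge CK\log(K/\delta)$, this follows from the matrix Chernoff inequality [22], because $g\|b\|^2\le CK$ and $D\succeq0.63I$.

Suppose instead that (N1) holds. Each sum $f_k+f_l$ has at most 18 others within distance $1/N$. The sums thus split into 19 classes that are each $1/N$-separated. On each class, the large sieve [23] gives $\mathbb E|\sum_r\alpha_re(j\theta_r)|^2\le2\sum_r|\alpha_r|^2$. Applying this to the square of an exponential sum yields
$$\mathbb E\Big|\sum_kx_ke(jf_k)\Big|^4\le C\|x\|^4 .$$
For a unit vector $x\in\mathbb C^{2K}$, the variable $g|b^Hx|^2$ therefore has mean at least $0.63$ and bounded second moment. By Paley–Zygmund, it is at least $0.3$ with probability at least $c$. Lemma 3 and $m\ge C\kappa$ now give $\hat D\succeq cI$.

Next put $r_f(j)=e(jf)-b(j)^HD^{-1}v(f)$. Direct substitution gives
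$$\hat Q(f)-Q(f)=w(f)^H\Psi,\qquad w(f)=\hat D^{-1}\frac1m\sum_qg(j_q)r_f(j_q)b(j_q),$$
and the summands are centered.

The bound $|\mathcal K(f)|+|\mathcal K'(f)|/c_0\le C(1+n|f|_{\mathbb T})^{-2}$ and (H3) imply $\|v(f)\|_1\le C$. Lemma 1 then gives $\|D^{-1}v(f)\|_1\le C$. Hence $|r_f(j)|\le C$ on the support of $g$.

For a small constant $c'$, the vectors $z=c'gr_fb$ satisfy $zz^H\preceq\frac12gbb^H$ and $\|z\|^2\le2K$. Lemma 4 applies, with $\Sigma\preceq m\hat D$. On the event $\hat D\succeq cI$ we have $\hat D^{-2}\preceq C(\hat D+2I)^{-1}$.

Take a uniform grid of $4N$ frequencies and put $t=\log(4N/\delta)$. Outside a further event of probability $\delta$,
$$\|w(f)\|^2\le C(K+t)/m\qquad\text{on the grid.}$$
Now use items 1 and 2 of Lemma 2. Outside a further event of probability $2\delta$, on the grid,
$$\|\hat Q(f)-Q(f)\|^2\le C\,\frac{K+t}m\Big(1+\frac{\min\{t,\kappa\}}L\Big)\le\frac Cm\Big(K+t+\frac{2\kappa t}L\Big).$$
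By (5), this is as small a constant as we wish.

The difference $\hat Q-Q$ has degree at most $2n$. By Bernstein's inequality, its supremum norm $\epsilon$ is at most twice its maximum on the grid, and its second derivative is at most $(4\pi n)^2\epsilon$. It vanishes together with its derivative on $\mathcal T$, so
$$\|\hat Q(f)-Q(f)\|\le\epsilon\min\{1,\ 8\pi^2n^2\operatorname{dist}(f,\mathcal T)^2\}.$$
For small $\epsilon$, (4) gives $\|\hat Q(f)\|<1$ off $\mathcal T$. ∎

### D. Construction of a Certificate on the Torus

For $m\times K$ matrices $A,Y$ and a $K\times K$ matrix $H$, define
$$\mathcal R_A(Y,H)=\|\Re(\bar A\circ Y)\|_1+\sqrt m\,\|Y-AH\|_* .$$
The following inequality is the main technical step.

**Lemma 5.** *Let $B$ be an $m\times K$ matrix with independent entries uniform on the unit circle, where $m\ge CK$. There is a numerical constant $C_0$ such that, with probability at least $1-Ce^{-cm}$,*
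$$\|Y\|_1+m\|H\|_*\le C_0\,\mathcal R_B(Y,H)\tag{6}$$
*for all $Y$ and all $H$ with real diagonal.*

*Proof.* See Appendix B. ∎

Now let $A=[e(j_qf_k)]_{q,k}$, with columns $a_k$. Let $P$ be the orthogonal projection onto its range.

**Lemma 6.** *There is a numerical constant $C_1$ with the following property. For every $\epsilon\in(0,\frac14]$ there are constants $C_2,C_3$ such that, if $m=\lceil C_2\kappa\rceil$, $\log N\ge C_3\kappa$ and (N2) holds, then with probability at least $1-\delta$:*

- **(A1)** $\|A^HA/m-I\|\le\epsilon$;
- **(A2)** $m\|H\|_*\le2C_0\mathcal R_A(Y,H)$ *for all $Y$ and all $H$ with real diagonal;*
- **(A3)** $\min_k\operatorname{dist}(u,\mathbb Ca_k)\le C_1\|u-Pu\|$ *for every unimodular $u\in\mathbb C^m$;*
- **(A4)** *the differences $j_q-j_1$ have greatest common divisor one.*

*Proof.* See Appendix C. ∎

**Proposition 3.** *Let $\epsilon$ be sufficiently small in terms of $C_0$ and $C_1$. Suppose that (A1)–(A3) hold and $\|\Phi\Phi^H-I\|\le\epsilon$. Then there is $V\in\mathbb C^{m\times L}$ with $A^HV=\Phi$ such that every unimodular $u$ satisfies*
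$$\|u^HV\|^2\le1-\frac1{2C_1^2m}\min_k\operatorname{dist}(u,\mathbb Ca_k)^2.\tag{7}$$

*Proof.* Put $G=\Phi\Phi^H$ and $R=G-A^HA/m$. Then $R$ is Hermitian and $\|R\|\le2\epsilon$. By (A2),
$$m\,|\Re\operatorname{tr}(R^HH)|\le4C_0\epsilon\,\mathcal R_A(Y,H).$$
Thus $m\Re\operatorname{tr}(R^HH)$ is a well-defined bounded real-linear functional of the pair $(\Re(\bar A\circ Y),\,AH-Y)$.

By Hahn–Banach, there are a real matrix $\xi$ and a complex matrix $E$ with
$$\|\xi\|_\infty\le4C_0\epsilon,\qquad\|E\|\le4C_0\epsilon\sqrt m,$$
such that, for all $Y$ and all $H$ with real diagonal,
$$m\Re\operatorname{tr}(R^HH)=\sum_{q,k}\xi_{qk}\Re(\bar A_{qk}Y_{qk})+\Re\operatorname{tr}\big(E^H(AH-Y)\big).$$
Taking $H=0$ gives $E=A\circ\xi$. Taking $Y=0$ shows that $A^HE-mR$ is diagonal with purely imaginary entries. Both $A^HE$ and $R$ have real diagonals, so $A^HE=mR$. Hence $A^H(A+E)=mG$.

Define
$$V=\frac1m(A+E)G^{-1}\Phi,\qquad W=mVV^H=\frac1m(A+E)G^{-1}(A+E)^H.$$
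Then $A^HV=\Phi$. Both $W$ and $P$ are within $C\epsilon$ of $AA^H/m$, so $\|W-P\|\le C\epsilon$.

Let $\Lambda_k=\operatorname{diag}(1+\xi_{qk})_{q\le m}$. Since $(A+E)^HA=mG$, we have $WA=A+E$. Therefore
$$Wa_k=\Lambda_ka_k,\qquad\operatorname{tr}\Lambda_k=a_k^H\Lambda_ka_k=mG_{kk}=m.$$
The Hermitian matrix $\Delta_k=(\Lambda_k-W)-(I-P)$ annihilates $a_k$ and has norm at most $C\epsilon$.

A unimodular $u$ satisfies $u^H\Lambda_ku=m$. Thus, for every $k$,
$$m(1-\|u^HV\|^2)=u^H(\Lambda_k-W)u\ge\|u-Pu\|^2-C\epsilon\operatorname{dist}(u,\mathbb Ca_k)^2 .$$
Choose the $k$ that minimizes the distance and apply (A3). This gives (7) once $C\epsilon\le1/(2C_1^2)$. ∎

### E. Completion of the Proof

Replacing $\delta$ by $\delta/4$ only changes constants. Part (c) then follows from Proposition 2.

For (a), fix $\epsilon$ as in Proposition 3, and take $C_2,C_3$ from Lemma 6. If $\log N<C_3\kappa$, the right side of (5) is $O(\kappa)$ because $L\ge\kappa$, and Proposition 2 applies.

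Otherwise use $m=\lceil C_2\kappa\rceil$ draws. Lemma 6, item 3 of Lemma 2, and Proposition 3 give a matrix $V$ satisfying (7). With $V_q$ denoting its rows, consider the polynomial $\sum_qe(-j_qf)V_q$. It takes the value $\phi_k$ at $f_k$ and has norm at most one.

By (7), its norm equals one only if $(e(j_qf))_q\in\mathbb Ca_k$ for some $k$. In that case $(j_q-j_1)(f-f_k)\in\mathbb Z$ for all $q$, and (A4) forces $f=f_k$. Linear independence follows from (A1). Proposition 1 now proves (a).

For (b), let $C_a$ be the constant in (a). If $L\ge C_a\kappa$, apply (a). Otherwise
$$K+\Big(1+\frac\kappa L\Big)\log\frac N\delta\le(C_a+1)\,\kappa\Big(1+\frac1L\log\frac N\delta\Big),$$
and Proposition 2 applies. This proves Theorem 1.

Corollary 1 follows because restricting to a grid only removes competing decompositions. ∎

## V. Proof of Theorem 2

We use the following criterion: recovery fails if some $S\subset\{1,\dots,K\}$ satisfies
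$$\Big\|\sum_{k\in S}a(f_k)\phi_k\Big\|_\Omega<|S|.\tag{8}$$
To see this, split off $\min_k\|s_k\|$ times this matrix from $Y^o$. The triangle inequality then gives $\|Y^o\|_\Omega<\sum_k\|s_k\|$.

**Lemma 7.** *Let $p\in\mathbb C^N$ and $\sigma^2=\|p\|^2/N$. If $\Omega$ consists of $M\le N^{1/16}$ independent uniform draws, then*
$$\mathbb E\|p\|_\Omega\le C\big(\|p\|_\infty+\sigma\sqrt{M/\log N}\big).$$

*Proof.* See Appendix D. ∎

*Part (a).* Given $\Omega$, choose $x\ne0$ with $\sum_kx_ka_\Omega(f_k)=0$. Almost surely $w=\sum_k\bar x_k\phi_k\ne0$. The amplitudes $s_k-tx_kw$ fit the observations for every real $t$. The sum of their norms has derivative $-\|w\|^2$ at $t=0$, so (1) is not optimal.

*Part (b).* We may use independent draws, since they are distinct with probability at least $0.99$. Let $Y=\sum_ka(f_k)\phi_k$ and
$$\rho^2=2K\big(1+L^{-1}\log(100M)\big).$$
Obtain $Y'$ from $Y$ by setting to zero all rows of norm greater than $\rho$. By Lemma 2, $Y'_\Omega=Y_\Omega$ with probability at least $0.99$.

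Let $w\in\mathbb C^{1\times L}$ be a standard complex Gaussian vector. Define $p_w\in\mathbb C^N$ by $(p_w)_j=\|Y'_j\|\operatorname{sgn}(Y'_jw^H)$. Rotation invariance gives $Y'=\frac2{\sqrt\pi}\mathbb E_w[p_ww]$.

Apply Lemma 7 conditionally on $\Phi$ and $w$, and use $\mathbb E\|Y_j\|^2=K$. This yields
$$\mathbb E\|Y'\|_\Omega\le C\sqrt L\big(\rho+\sqrt{KM/\log N}\big)\le C'\sqrt c\,K.$$
The last step uses $1\le L\le cK$ and the assumed bounds on $M$. For small $c$, Markov's inequality gives $\|Y'\|_\Omega<K$ with probability at least $0.99$. Criterion (8) proves (b).

*Part (c).* Fix an integer $h$. With probability tending to one, the elements of $\Omega$ satisfy no integer relation $\sum_q\nu_qj_q=0$ with $0<\|\nu\|_\infty\le h+1$.

Let $F_h$ be the Fejér kernel of degree $h$ and integral one. For any $\theta_1,\dots,\theta_M$, the function $\prod_qF_h(j_qf-\theta_q)$ is then a probability density. Under it, $e(j_qf)$ has mean $\frac h{h+1}e(\theta_q)$. Hence $\|u\|_\Omega\le1+1/h$ for every unimodular $u$.

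Let $f_1=0$ and $f_2=\frac12$. Let $u_\pm$ equal $1$ at even indices and $\pm i$ at odd indices. Then
$$a(0)\phi_1+a(\tfrac12)\phi_2=u_+s_++u_-s_-,\qquad s_\pm=\tfrac12\big[(1\mp i)\phi_1+(1\pm i)\phi_2\big].$$
Since $\|s_\pm\|^2=1\pm\Im(\phi_1\phi_2^H)$, we have $\|s_+\|+\|s_-\|<2$ almost surely. Let $N\to\infty$ and then $h\to\infty$, and apply (8). ∎

## VI. Conclusion

For separated nonresonant frequencies and order $K$ channels, atomic norm minimization needs only order $K$ samples per channel, at any aperture. With few channels, the term $(K/L)\log N$ is necessary in the range of Theorem 2. We have not located the transition inside the window $cK<L<CK$, and the constants are not optimized. The results concern noiseless data, and stability at these sample sizes is left open.

## Appendix

### A. Proof of Lemma 4

Every real $y$ satisfies $e^{y-y^2}\le1+y+y^2$. For $y\ge-\frac12$ this follows from $\log(1+y)\ge y-y^2$. Otherwise the left side is below $\frac34$ and the right side is not.

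Taking $y=\Re(x^Hz_q)$ and using independence gives
$$\mathbb E\exp\big(\Re(x^HS)-x^H\Sigma x\big)\le e^{m\|x\|^2}.$$
Multiply by $e^{-2m\|x\|^2}$ and integrate over $\mathbb C^d$ to obtain
$$\mathbb E\Big[\det(2I+\Sigma/m)^{-1}\exp\big(\tfrac14S^H(\Sigma+2mI)^{-1}S\big)\Big]\le1.$$
The determinant is at most $3^d$, because $\operatorname{tr}\Sigma\le md$. Markov's inequality finishes the proof. ∎

### B. Proof of Lemma 5

We use three standard facts about $B$.

- For fixed $\epsilon>0$ and $m\ge C_\epsilon K$, we have $\|B^HB/m-I\|\le\epsilon$ with probability at least $1-2e^{-c_\epsilon m}$ [20, Section 4.6].
- For a fixed $d\times m$ matrix $T$, a column submatrix $B_S$, and $p\ge1$, Hoeffding's inequality on nets gives
$$(\mathbb E\|TB_S\|^p)^{1/p}\le C\|T\|\sqrt{d+K+p}.\tag{9}$$
- A convex function of $B$ that is $1$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$. This is Talagrand's inequality [25, Theorem 2.1.13].

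We intersect all events below with the first one, for a small $\epsilon$ fixed in Step 4. In particular, the singular values of $B$ lie in $[0.9\sqrt m,2\sqrt m]$. Write $\mathcal R=\mathcal R_B$.

**Step 1: an inequality without real parts.** We show that, with probability at least $1-Ce^{-cm}$, all $Y$ and $H$ satisfy
$$m\|H\|_*\le C_4\big(\|Y\|_1+\sqrt m\,\|Y-BH\|_*\big).\tag{10}$$

For $z\in\mathbb Z[i]^m$, let $|z|$ be the sum of the absolute values of all its real and imaginary parts. For $Z\in\mathbb Z[i]^{m\times K}$ with columns $z_k$, put
$$\operatorname{cost}(Z)=\sum_k(|z_k|/m)^{3/4}.$$
The number of $z$ with $|z|=\ell$ is at most $\binom{4m+\ell}\ell\le\exp(Cm(\ell/m)^{3/4})$. Hence $\sum_z\exp(-C'm(|z|/m)^{3/4})\le2$ for a large constant $C'$. It follows that at most $2^Ke^{C'\alpha mr}$ matrices have cost at most $\alpha r$.

Let $\Pi_Z$ project onto the range of $Z$. Consider $\sup_U\|\Pi_ZBU\|_F$, where $U$ runs over $K\times r$ matrices with orthonormal columns. This function of $B$ is convex and $1$-Lipschitz. Its mean is at most $C\sqrt{rK}$ by (9). It therefore exceeds $\frac12\sqrt{mr}$ with probability at most $Ce^{-cmr}$.

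Fix a small constant $\alpha$ and take a union bound over $r$ and $Z$. With probability at least $1-Ce^{-cm}$,
$$\|(I-\Pi_Z)BU\|_F\ge0.4\sqrt{mr}\tag{11}$$
for all $r\le K$, all such $U$, and all $Z$ of cost at most $\alpha r$.

Now fix $Y,H$ and put $X=Y-BH$. Permute the columns of these three matrices so that the columns $y_k$ of $Y$ have $\ell_1$ norms $\beta_1\ge\beta_2\ge\cdots$. Set $\beta_k=0$ for $k>K$, and
$$\tau_r=\Big(\frac1r\sum_{k\ge r}\beta_k^{3/2}\Big)^{2/3}.$$
We claim that, whenever $3r-2\le K$,
$$m\,\sigma_{3r-2}(H)\le C\big(\sqrt m\,\sigma_r(X)+\tau_r\big).\tag{12}$$

Assume $s=\sigma_{3r-2}(H)>0$. By counting dimensions, there is an $r$-dimensional subspace whose vectors $x$ satisfy
$$\|Hx\|\ge s\|x\|,\qquad\|Xx\|\le\sigma_r(X)\|x\|,\qquad x_k=0\ \text{ for }k<r.$$
Choose a $K\times r$ matrix $J$ with columns in this subspace such that $U=HJ$ has orthonormal columns. Then
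$$\|J\|_F\le\sqrt r/s,\qquad\|XJ\|_F\le\sqrt r\,\sigma_r(X)/s.$$

Let $t=\lambda\tau_r/\sqrt m$, where $6\lambda^{-3/2}=\alpha$. For each $k\ge r$ with $\beta_k>0$, put $\gamma_k=t^2/\beta_k$. Round the real and imaginary parts of $y_k/\gamma_k$ to adjacent integers, independently and without bias, to obtain $z_k$. Let $\tilde Y$ have columns $\gamma_kz_k$. All remaining columns of $Z$ and $\tilde Y$ are zero.

The rounding of a real number $y$ has variance at most $|y|$ and mean absolute value $|y|$. For the rounded columns, therefore,
$$\mathbb E\|\gamma_kz_k-y_k\|^2\le\sqrt2\,t^2,\qquad\mathbb E|z_k|\le\sqrt2\,\beta_k^2/t^2.$$
The first $r-1$ rows of $J$ vanish. Independence and Jensen's inequality thus give
$$\mathbb E\|(\tilde Y-Y)J\|_F^2\le\sqrt2\,t^2r/s^2,\qquad\mathbb E\operatorname{cost}(Z)\le2r\lambda^{-3/2}.$$
By Markov's inequality, some outcome has both $\|(\tilde Y-Y)J\|_F\le3t\sqrt r/s$ and $\operatorname{cost}(Z)\le\alpha r$.

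We have $BU=\tilde YJ+(Y-\tilde Y)J-XJ$, and $I-\Pi_Z$ annihilates the first term. So (11) gives $0.4\sqrt m\,s\le3t+\sigma_r(X)$, which is (12).

Finally, grouping indices dyadically gives $\tau_r\le\sum_{\ell\ge0}2^{2\ell/3}\beta_{2^\ell r}$. Since $\sum_r\beta_{2^\ell r}\le2^{-\ell}\|Y\|_1$, we obtain the Stechkin-type bound $\sum_r\tau_r\le C\|Y\|_1$. Summing (12) over $r$ proves (10).

**Step 2: disjoint rows and columns.** Let $P_S$ be the coordinate projection for $S\subset\{1,\dots,K\}$. We prove (6), simultaneously for all $S$, for pairs with $Y=YP_S$ and $H=P_{S^c}HP_S$.

Put $\epsilon_1=1/(\pi C_4)$, and let $C_5$ be a large constant. Fix $S$ and condition on a value of $B_{S^c}$ with $\|B_{S^c}\|\le2\sqrt m$. Define
$$\mathcal Y=\big\{BH+X:\ H=P_{S^c}HP_S,\ X=XP_S,\ \epsilon_1m\|H\|_*+C_5\sqrt m\,\|X\|_*\le1\big\}.$$
This set does not depend on $B_S$. For fixed $Y\in\mathcal Y$, the mean of $\|\Re(\bar B\circ Y)\|_1$ is $\frac2\pi\|Y\|_1$. Put
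$$\Gamma=\sup_{Y\in\mathcal Y}\Big|\|\Re(\bar B\circ Y)\|_1-\tfrac2\pi\|Y\|_1\Big|.$$

Apply symmetrization and the contraction principle [24, Lemma 6.3 and Theorem 4.12] to the independent entries of $B_S$. The random signs can be absorbed into those entries. For $1\le p\le m$, duality of the spectral and nuclear norms and (9) give
$$\|\Gamma\|_{L^p}\le4\Big\|\frac{\|B_{S^c}^HB_S\|}{\epsilon_1m}+\frac{\|B_S\|}{C_5\sqrt m}\Big\|_{L^p}\le\frac C{\epsilon_1}\sqrt{\frac{K+p}m}+\frac C{C_5}.$$
Take $p$ to be a small constant multiple of $m$, with $m/K$ and $C_5$ large. The right side is then at most $1/e$, so $\mathbb P(\Gamma>1)\le e^{-p}$. The union bound over the $2^K$ sets $S$ leaves a failure probability of at most $e^{-cm}$.

By homogeneity, every pair under consideration satisfies
$$\tfrac2\pi\|Y\|_1\le\|\Re(\bar B\circ Y)\|_1+C_5\sqrt m\,\|Y-BH\|_*+\epsilon_1m\|H\|_*.$$
Substituting (10) in the last term gives $\|Y\|_1\le C\mathcal R(Y,H)$. A second use of (10) gives (6) for these pairs.

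**Step 3: zero diagonal.** Let $Y$ be arbitrary and let $H$ have zero diagonal. Step 2, applied to $(YP_S,P_{S^c}HP_S)$, and the bound $\|B\|\le2\sqrt m$ give
$$\|YP_S\|_1+m\|HP_S\|_*\le C\mathcal R(Y,H)+C_6m\|P_SHP_S\|_*.\tag{13}$$

Include each index in $S$ independently with probability $\theta$. Let $T$ be an independent uniformly random subset. Because the diagonal of $H$ vanishes,
$$P_SHP_S=4\,\mathbb E_T\big[P_{S\cap T}HP_{S\setminus T}\big].$$
Given $T$, the sets $S\cap T$ and $S\setminus T$ are independent. For any fixed matrix $F$, its singular value decomposition shows that $\mathbb E_S\|P_{S\cap T}F\|_*\le\sqrt\theta\,\|F\|_*$. Hence
$$\mathbb E\|P_SHP_S\|_*\le4\sqrt\theta\;\mathbb E\|HP_S\|_*.$$
Choose $\theta$ with $4C_6\sqrt\theta\le\frac12$ and average (13). Since $\mathbb E\|YP_S\|_1=\theta\|Y\|_1$ and $\mathbb E\|HP_S\|_*\ge\theta\|H\|_*$, we obtain (6) for zero diagonals.

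**Step 4: real diagonal.** Write $H=H_0+\Lambda$, where $\Lambda$ is real diagonal and $H_0$ has zero diagonal. Take real parts of the diagonal entries in
$$mH=B^HY-B^H(Y-BH)-(B^HB-mI)H.$$
The absolute diagonal entries of a matrix sum to at most its nuclear norm. Therefore
$$m\|\Lambda\|_*\le2\mathcal R(Y,H)+\epsilon m\|H\|_*.$$
Also $\mathcal R(Y,H_0)\le\mathcal R(Y,H)+2m\|\Lambda\|_*$. Step 3 now gives
$$\|Y\|_1+m\|H\|_*\le C\mathcal R(Y,H)+C\epsilon m\|H\|_*,$$
with $C$ independent of $\epsilon$. Choosing $\epsilon\le1/(2C)$ proves the lemma. ∎

### C. Proof of Lemma 6

Choose an integer $h\ge4$ so large that $\eta=\sqrt{2/(h+1)}$ is small in terms of $\epsilon$ and $C_0$. Then choose $C_2$ large. Finally choose $C_3$ so that $(2h+1)^K\le N^{1/4}$ and $m\le N^{1/4}$.

By (N2), $|\mathbb E\,e(j\sum_k\nu_kf_k)|\le N^{-1/2}$ whenever $0<\|\nu\|_\infty\le h$. Let $F\ge0$ be a trigonometric polynomial on $\mathbb T^K$ of degree at most $h$ in each variable. Its Fourier coefficients are bounded by $\int F$, so
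$$\Big|\mathbb EF(jf_1,\dots,jf_K)-\int F\Big|\le N^{-1/4}\int F.\tag{14}$$

**Properties (A1) and (A2).** Put $B=A\circ\zeta$, where the entries of $\zeta$ are independent unimodular variables whose arguments have the Fejér density $F_h$. They satisfy
$$\mu:=\mathbb E\zeta_{qk}=1-\eta^2/2,\qquad\mathbb E|\zeta_{qk}-1|^2=\eta^2.$$
By (14), each row of $B$ has density at most $1+N^{-1/4}$ relative to the uniform law. The rows are independent, so $B$ has density at most $e$.

Call $B$ *good* if it satisfies (6) and all its singular values lie within $\eta\sqrt m$ of $\sqrt m$. By Lemma 5 and the first fact in Appendix B, $B$ is good with probability at least $1-Ce^{-c_\eta m}$. Markov's inequality shows that $\mathbb P(B\text{ good}\mid A)\ge\frac12$, outside an event of probability $\delta/3$. Fix such an $A$.

For each unit vector $x$,
$$\mathbb E_\zeta\|(B-\mu A)x\|^2=(1-\mu^2)m\le\eta^2m.$$
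Some good $B$ therefore has $\|(B-\mu A)x\|\le2\eta\sqrt m$. Thus $\big|\mu\|Ax\|-\sqrt m\big|\le3\eta\sqrt m$ for every unit $x$. This gives (A1).

It follows that $\mathbb E_\zeta\|(B-A)x\|\le2\eta\sqrt m$. By the singular value decomposition, $\mathbb E_\zeta\|(B-A)H\|_*\le2\eta\sqrt m\|H\|_*$. For any fixed pair $(Y,H)$, we get
$$\mathbb E_\zeta|\mathcal R_B(Y,H)-\mathcal R_A(Y,H)|\le2\eta(\|Y\|_1+m\|H\|_*).$$
For some good $B$, the difference is at most three times this bound. If $\eta\le1/(12C_0)$, then (6) yields (A2) for that pair. The pair was arbitrary, so (A2) holds.

**Property (A3).** For $\|x\|\le2$, put $d^2=\|x\|^2-\|x\|_\infty^2$. For a unimodular row $z$, put $Z=|zx|^2-1$. If $z$ is uniform on the torus, then
$$\mathbb EZ^2=(\|x\|^2-1)^2+\sum_{k\ne l}|x_kx_l|^2\ge(\|x\|^2-1)^2+\|x\|^2d^2\ge d^2/2.$$
Moreover $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. To see this, multiply the coordinates of $z$ by independent random signs. Conditionally on $z$, apply Bonami's inequality $\mathbb EX^4\le81(\mathbb EX^2)^2$ for polynomials of degree two in those signs [26].

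Both $Z^2$ and $Z^4$ are nonnegative trigonometric polynomials of degree at most four in each variable. By (14), their means change by at most a factor of two when $z$ is a row of $A$. Paley–Zygmund gives $\mathbb P(|Z|\ge d/4)\ge c$.

Apply Lemma 3 to the sets $\{z:(|zx|^2-1)^2\ge s\}$, with parameters $(x,s)$. With probability at least $1-\delta/3$, for every $\|x\|\le2$, at least $cm/2$ rows of $A$ satisfy $|Z|\ge d/4$. On those rows $\big||zx|-1\big|\ge d/12$. Hence
$$\|Ax-u\|\ge c'\sqrt m\,d\qquad\text{for every unimodular }u,$$
where $c'$ does not depend on $\epsilon$.

Given $u$, write $Pu=Ax$. By (A1), $\|x\|\le2$. For an index $k$ with $|x_k|=\|x\|_\infty$,
$$\|u-x_ka_k\|\le\|u-Pu\|+2\sqrt m\,d\le(1+2/c')\|u-Pu\|.$$

**Property (A4).** If (A4) fails, some prime $p\le N$ divides all the differences. A uniform index falls in a given residue class modulo $p$ with probability at most $\min\{2/3,2/p\}$. The failure probability is thus at most
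$$(2/3)^{m-3}\sum_p4/p^2\le\delta/3.\qquad∎$$

### D. Proof of Lemma 7

By scaling, it suffices to prove $\mathbb E\|p\|_\Omega\le C$ when $\|p\|_\infty\le1$ and $M\sigma^2\le\frac14\log N$. Define
$$\omega_f(j)=1+\Re\big(\bar p_je(jf)\big)\ge0,\qquad \mathcal F=\big\{f:|\mathbb E\,\bar p_je(jf)|\le1/M\big\}.$$
By Parseval's identity, the complement of $\mathcal F$ has measure at most $M^2/N$. For $f,f'\in\mathcal F$,
$$0\le\mathbb E\,\omega_f(j)\omega_{f'}(j)\le1+2/M+\sigma^2.$$

Let $\psi_f(j)=\sum_{0<|r|\le2}h_r(j)e(rjf)$ with $|h_r|\le1$. If $f,f'$ are independent and uniform and $r,r'\ne0$, then $rf-r'f'$ is uniform. Parseval's identity therefore gives
$$\iint\big|\mathbb E\,\psi_f(j)\overline{\psi_{f'}(j)}\big|\,df\,df'\le16N^{-1/2}.$$
For any index $q$ and any $I\subset\{1,\dots,M\}\setminus\{q\}$, expanding the square and using independence yields
$$\mathbb E\Big|\int_{\mathcal F}\psi_f(j_q)\prod_{l\in I}\omega_f(j_l)\,df\Big|^2\le16\,e^{2+M\sigma^2}N^{-1/2}\le CN^{-1/4}.\tag{15}$$

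Consider the Riesz product $\mu(f)=\prod_q\omega_f(j_q)$, and put
$$\mu_0=\int_{\mathcal F}\mu(f)\,df,\qquad x=\int_{\mathcal F}\mu(f)a(f)\,df.$$
Then $\|x\|_{\mathcal A}\le\mu_0$. Telescoping the product and applying (15) with $\psi_f=\omega_f-1$ gives
$$\mathbb E|\mu_0-1|\le CMN^{-1/8}.$$
The function $\psi_f(j)=\omega_f(j)(e(jf)-p_j/2)$ also has the required form, since its constant term cancels. Hence
$$\mathbb E|x_{j_q}-\mu_0p_{j_q}/2|\le CN^{-1/8}.$$

The $j$th coordinate vector equals $\int a(f)e(-jf)\,df$, so its atomic norm is at most one. Correcting $2x$ on the sampled coordinates gives
$$\|p\|_\Omega\le2\mu_0+2\sum_q|x_{j_q}-p_{j_q}/2|.$$
The expectation of the right side is at most $2+CM^2N^{-1/8}\le C$. ∎

## References

[1] Z. Yang, J. Tang, Y. C. Eldar, and L. Xie, "On the sample complexity of multichannel frequency estimation via convex optimization," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019; arXiv:1712.05674.

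[2] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, 2014.

[3] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," *J. Fourier Anal. Appl.*, vol. 19, 2013.

[4] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] Z. Yang and L. Xie, "Exact joint sparse frequency recovery via optimization methods," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[6] Y. Li and Y. Chi, "Off-the-grid line spectrum denoising and estimation with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[7] S. Li, D. Yang, G. Tang, and M. B. Wakin, "Atomic norm minimization for modal analysis from random and compressed samples," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[8] C. Poon, N. Keriven, and G. Peyré, "A dual certificates analysis of compressive off-the-grid recovery," arXiv:1802.08464.

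[9] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, vol. 39, 2011.

[11] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[12] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[13] A.-J. van der Veen and A. Paulraj, "An analytical constant modulus algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[14] R. Kueng and J. A. Tropp, "Binary component decomposition," Parts I and II, arXiv:1907.13603 and arXiv:1907.13602.

[15] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Math. Program.*, vol. 163, 2017.

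[16] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[17] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[18] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, 2004.

[19] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, vol. 57, 1987.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[21] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, vol. 18, 1995.

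[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[23] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, 1978.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[25] T. Tao, *Topics in Random Matrix Theory*. Amer. Math. Soc., 2012.

[26] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014, ch. 9.

[27] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
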